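\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf The Improved Minimization Method: An Elementary Proof of
Marginal Balance and Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao and Zhang recently introduced a minimization method for clinical trials
whose marginal imbalances are bounded in probability, and under which the
imbalance of any square-integrable covariate is asymptotically normal with
neither shift nor variance inflation. Their proof rests on a moment theorem of
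Pemantle and Rosenthal and on the law of large numbers and the central limit
theorem for martingales. We give a shorter proof of both results, under the
same assumption, that uses none of these. Marginal balance follows by induction
from a convexity inequality. One summation by parts then reduces asymptotic
normality to the case of complete randomization, where the summands are
independent. The argument also yields an exponential tail bound and a rate for
this reduction.
\end{abstract}

\noindent\textit{Keywords:} Characteristic function; complete randomization;
covariate-adaptive randomization; minimization; summation by parts.

\section{Introduction}\label{Sec1}

Covariate-adaptive randomization (CAR) assigns the patients of a clinical trial
one at a time, using their covariates to keep the treatment groups comparable.
A standard example is minimization (\citealp{taves1974}, \citealp{pocock1975}),
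which seeks balance on each level of each covariate. Under equal allocation,
its marginal imbalances are known to be bounded in probability
(\citealp{hu2020}).

Covariates that minimization does not target can behave badly in two ways.
First, the simulations of \citet{zhao2024} show that their imbalance can have a
larger variance than under complete randomization (CR). Second, under unequal
allocation their imbalance can grow linearly in the sample size, which is
called the shift problem (\citealp{liu2025}, \citealp{fang2026}).
\citet{tao2026} removed both defects by biasing the coin only for patients in
the most imbalanced margin. They proved that this procedure retains bounded
marginal imbalances, and that the imbalance of any additional covariate has a
centered normal limit whose variance is at most that under CR. Theirs is the
only proof of these results that we know of. For the first result it invokes a
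theorem of \citet{pemantle1999} on processes with negative drift. For the
second it invokes the martingale central limit theorem, and most of the work
goes into the convergence of the conditional variances.

In this paper we prove both results directly. First, the hyperbolic cosine of a
suitable norm of the imbalance has mean at most $2$ at every step, by
induction. Second, the conditional characteristic function of one step differs
from its value under CR by a small, fixed linear function of the expected
increment of the imbalance. Because the imbalance stays bounded, these
differences nearly cancel when they are summed by parts. No conditional
variance has to be computed. The only limit theorems we use are the central
limit theorem for independent and identically distributed (i.i.d.) variables
and L\'evy's continuity theorem.

Section \ref{Sec2} recalls the procedure. Section \ref{Sec3} states the
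theorems and relates our proofs to earlier work, and Section \ref{Sec4}
concludes. The complete proofs are in Appendix \ref{AppA}.

\section{The Minimization Procedure}\label{Sec2}

Units arrive sequentially, and unit $k$ receives either the treatment ($T_k=1$)
or the control ($T_k=0$). Fix a target proportion $\pi\in(0,1)$ for the
treatment and a biased-coin probability $\rho$ with
$\pi<\rho<\min\{1,2\pi\}$. Unit $k$ has a covariate vector
$X_k\in\prod_{j=1}^p\{1,\dots,m_j\}$. A \emph{margin} is a pair $a=(j;s)$ with
$1\le j\le p$ and $1\le s\le m_j$. Its indicator and its imbalance are
\[
\phi_a(x)=\mathbb{I}\{x_j=s\},\qquad
D_n(a)=\sum_{k=1}^n(T_k-\pi)\phi_a(X_k).
\]
Starting from $D_0=0$, the procedure of \citet{tao2026} performs two steps for
each $k\ge1$.

\smallskip
\noindent Step 1: Without looking at unit $k$, select a margin $a_k$ that
maximizes $|D_{k-1}(a)|$. Ties are broken by any prespecified rule, random or
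not.

\noindent Step 2: Observe $X_k$ and set $T_k=1$ with probability
\begin{equation}\label{rule}
\pi-(\rho-\pi)\sgn\{D_{k-1}(a_k)\}\,\phi_{a_k}(X_k).
\end{equation}
Here $\sgn 0=0$. Thus \eqref{rule} equals $\rho$ or $2\pi-\rho$ when the unit
lies in the selected margin and the imbalance there is negative or positive,
respectively. In every other case, including $k=1$, it equals $\pi$.

\begin{remark}\label{Rem_F}
As usual, the coins and tie-breaks use random numbers independent of all
covariates, including any additional covariates $Z_k$ that the procedure
ignores. Let $\F_{k-1}$ be generated by $(T_\ell,X_\ell,Z_\ell)_{\ell<k}$ and
$a_1,\dots,a_k$. Then \eqref{rule} is
$\mathbb{P}(T_k=1\mid\F_{k-1},X_k,Z_k)$, and under Assumption \ref{assump}
below, $(X_k,Z_k)$ is independent of $\F_{k-1}$.
\end{remark}

\section{Theoretical Properties}\label{Sec3}

We study the marginal imbalances and the imbalance
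$S_n=\sum_{k=1}^n(T_k-\pi)Z_k$ of an additional real covariate, observed or
not. Our assumption is that of \citet{tao2026}.

\begin{assumption}\label{assump}
The pairs $(X_k,Z_k)$, $k\ge1$, are i.i.d.\ with the law of a pair $(X,Z)$
satisfying $\E[Z^2]<\infty$.
\end{assumption}

In particular, $\pi$ may be irrational, the components of $(X,Z)$ may depend on
one another arbitrarily, and some levels may have probability zero. The first
assertions of the next two theorems are Theorems 3.1 and 3.2 of
\citet{tao2026}. The second assertions are by-products of our proofs.

\begin{theorem}\label{Thm_D}
Under Assumption \ref{assump}, $D_n(a)=O_P(1)$ for every margin $a$. Moreover,
there is a constant $\kappa>0$ such that
$\mathbb{P}(\max_a|D_n(a)|\ge x)\le4e^{-\kappa x}$ for all $n\ge1$ and $x\ge0$.
\end{theorem}

For the second theorem, let $\mathcal{X}$ be the linear span of the variables
$\phi_a(X)$, and let $\Pi_{\mathcal X}$ be the orthogonal projection onto
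$\mathcal{X}$ in $L^2$. Write $R=Z-\Pi_{\mathcal X}Z$ for the residual, and put
\[
g(\theta)=\E\left[\pi e^{\ii\theta(1-\pi)R}+(1-\pi)e^{-\ii\theta\pi R}\right].
\]
This is the characteristic function of $(T-\pi)R$ for a Bernoulli$(\pi)$
variable $T$ independent of $R$. Hence $g^n$ is the characteristic function of
the imbalance of $R$ after $n$ steps of CR.

\begin{theorem}\label{Thm_CLT}
Under Assumption \ref{assump},
\[
\frac{S_n}{\sqrt n}\xrightarrow{d}
\mathcal{N}\left(0,\ \pi(1-\pi)\left\{\E[Z^2]
-\E\left[(\Pi_{\mathcal X}Z)^2\right]\right\}\right).
\]
Moreover, there is a constant $C$ such that, for all $n\ge1$ and
$t\in\mathbb{R}$,
\begin{equation}\label{compare}
\left|\E\big[e^{\ii tS_n/\sqrt n}\big]-g(t/\sqrt n)^n\right|
\le\frac{C(|t|+|t|^3)}{\sqrt n}.
\end{equation}
\end{theorem}

Inequality \eqref{compare} says that the procedure acts on $Z$ as CR acts on
$R$, up to a small error. This explains both of its advantages: CR has no
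shift, and $\E[R^2]\le\E[Z^2]$. The rate in \eqref{compare} needs no moment of
$Z$ beyond the second.

\begin{remark}
To obtain marginal balance, \citet{tao2026} bound the drift of a quadratic
form, pass to its square root outside a bounded set, bound the moments of the
increments, and apply the theorem of \citet{pemantle1999}. The recursion
\eqref{recursion} replaces all four steps. To obtain normality, they compute
the conditional variances of a martingale, which are in general random when
$\pi\ne1/2$. They show that the random part averages out by combining a
martingale law of large numbers with an argument about the kernel and range of
a singular matrix. They then verify Lindeberg's condition and apply the
martingale central limit theorem. The identity \eqref{abel} and a bound on its
right side replace these steps, for all $\pi$ at once.
\end{remark}

\begin{remark}
From \citet{tao2026} we keep the linear form \eqref{rule} of the rule, the norm
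in which the imbalance drifts inward, and the observation that bounded
imbalance forces the drifts to cancel over time. Our $\|Y_n\|^2$ is their
quadratic form in orthonormal coordinates. The splitting of $Z$ into projection
and residual appears there and, for another procedure with the same limiting
variance, in \citet{zhang2026}. Everything we use from these papers is derived
again below.

The general devices are classical. Exponential moment bounds from negative
drift are due to \citet{hajek1982}, whose theorem would also give an
exponential tail here, and \citet{tu2026} use an exponential Lyapunov function
for a related design. We take the hyperbolic cosine of a norm from
\citet{pinelis1994}, and the two-point convexity bound from
\citet{hoeffding1963}. The telescoping comparison is a form of the replacement
method of \citet{lindeberg1922}, and discarding the increments of a bounded
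process is in the spirit of \citet{gordin1969}. No theorem from these works is
invoked.
\end{remark}

\section{Conclusion}\label{Sec4}

We have derived marginal balance and asymptotic normality for the procedure of
\citet{tao2026} from a convexity inequality and a summation by parts. The proof
uses only that the bias of the coin is a linear function of the bounded
features being balanced, and that it pushes their imbalance toward zero. It
therefore applies unchanged when the $\phi_a$ are any finitely many measurable
functions with values in $[-1,1]$, not all almost surely zero. Two questions
are not addressed here. The first is the treatment of unbounded features. The
second is whether a Berry--Esseen bound of order $n^{-1/2}$ holds under a third
moment, which \eqref{compare} alone does not give.

\appendix
\numberwithin{equation}{section}

\section{Proof of the Main Results}\label{AppA}

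Let $\psi(X)=(\psi_1(X),\dots,\psi_d(X))^\top$ be an orthonormal basis of
$\mathcal X$, and let $\|\cdot\|$ denote the Euclidean norm. As $X$ takes
finitely many values, $\|\psi(X)\|\le K$ for a constant $K>0$. Put
\[
Y_n=\sum_{k=1}^n(T_k-\pi)\psi(X_k),\qquad Y_0=0.
\]
Write $\phi_a(X)=v_a^\top\psi(X)$ almost surely. Then $D_n(a)=v_a^\top Y_n$ and
$\|v_a\|^2=\E[\phi_a(X)^2]\le1$. Rule \eqref{rule} becomes
$\E[T_k-\pi\mid\F_{k-1},X_k,Z_k]=\mu_k^\top\psi(X_k)$, with the
$\F_{k-1}$-measurable vector
\[
\mu_k=-(\rho-\pi)\sgn(v_{a_k}^\top Y_{k-1})\,v_{a_k}.
\]
Since $(X_k,Z_k)$ is independent of $\F_{k-1}$, every integrable, real or
complex $f(X,Z)$ satisfies
\begin{equation}\label{linear}
\E\left[(T_k-\pi)f(X_k,Z_k)\mid\F_{k-1}\right]=\mu_k^\top\E[\psi(X)f(X,Z)].
\end{equation}
Taking $f=\psi_1,\dots,\psi_d$ gives
\begin{equation}\label{drift}
\E[Y_k-Y_{k-1}\mid\F_{k-1}]=\mu_k.
\end{equation}
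The $v_a$ span $\mathbb{R}^d$, so $y\mapsto\max_a|v_a^\top y|$ is a norm. By the
choice of $a_k$ and the equivalence of norms, there is a constant $c\in(0,1]$
with
\begin{equation}\label{inward}
\mu_k^\top Y_{k-1}=-(\rho-\pi)\max_a|v_a^\top Y_{k-1}|\le-cK\|Y_{k-1}\|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{Thm_D}]
Let $r_n=\|Y_n\|/K$. Fix $k\ge1$, write $r=r_{k-1}$, and set
\[
u=\frac{Y_{k-1}^\top(Y_k-Y_{k-1})}{K\|Y_{k-1}\|},
\qquad\text{with } u=-1 \text{ if } Y_{k-1}=0.
\]
By \eqref{drift} and \eqref{inward}, $\E[u\mid\F_{k-1}]\le-c$. Since
$\|Y_k-Y_{k-1}\|\le K$, we have $|u|\le1$ and
\[
r_k^2\le r^2+2ru+1=\frac{1+u}{2}(r+1)^2+\frac{1-u}{2}(r-1)^2.
\]
The function $x\mapsto\cosh(c\sqrt x)$ is increasing and convex on
$[0,\infty)$, being a power series with positive coefficients. Therefore
\begin{align*}
\cosh(cr_k)&\le\frac{1+u}{2}\cosh(cr+c)+\frac{1-u}{2}\cosh(cr-c)\\
&=\cosh c\,\cosh(cr)+u\sinh c\,\sinh(cr).
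\end{align*}
Put $\varepsilon=\cosh c-1\in(0,1)$. Comparing power series gives
$c\sinh c\ge2\varepsilon$, and $\sinh x\ge\cosh x-1\ge0$ for $x\ge0$. Hence
\begin{equation}\label{recursion}
\begin{split}
\E[\cosh(cr_k)\mid\F_{k-1}]
&\le(1+\varepsilon)\cosh(cr)-2\varepsilon\{\cosh(cr)-1\}\\
&=(1-\varepsilon)\cosh(cr_{k-1})+2\varepsilon.
\end{split}
\end{equation}
As $r_0=0$, induction gives $\E[\cosh(cr_n)]\le2$ for all $n$. Because
$\max_a|D_n(a)|\le Kr_n$, Markov's inequality yields
$\mathbb{P}(\max_a|D_n(a)|\ge x)\le2/\cosh(cx/K)\le4e^{-cx/K}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_CLT}]
Since $\cosh x\ge1+x^2/2$, the bound just proved gives $\E\|Y_n\|^2\le B^2$ for
all $n$, where $B=\sqrt2K/c$. Write $\Pi_{\mathcal X}Z=\beta^\top\psi(X)$ and
$\tau=(\E[R^2])^{1/2}$, and set
\[
R_k=Z_k-\beta^\top\psi(X_k),\qquad \xi_k=(T_k-\pi)R_k,\qquad
M_n=\sum_{k=1}^n\xi_k=S_n-\beta^\top Y_n.
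\]
Fix $n$ and $t$, and abbreviate $\theta=t/\sqrt n$ and $g=g(\theta)$.

We first compare one step with CR. Checking the cases $T_k=1$ and $T_k=0$ shows
that
\[
e^{\ii\theta\xi_k}
=\pi e^{\ii\theta(1-\pi)R_k}+(1-\pi)e^{-\ii\theta\pi R_k}
+(T_k-\pi)\left\{e^{\ii\theta(1-\pi)R_k}-e^{-\ii\theta\pi R_k}\right\}.
\]
So, by \eqref{linear} and \eqref{drift},
\begin{equation}\label{onestep}
\E\left[e^{\ii\theta\xi_k}-g\mid\F_{k-1}\right]
=b^\top\E[Y_k-Y_{k-1}\mid\F_{k-1}],
\end{equation}
where $b=\E[\psi(X)\{e^{\ii\theta(1-\pi)R}-e^{-\ii\theta\pi R}\}]\in\mathbb{C}^d$
is nonrandom and does not depend on $k$. As $\E[\psi(X)R]=0$, we may subtract
$\ii\theta R$ inside the braces without changing $b$. Then
$|e^{\ii x}-1-\ii x|\le x^2/2$ gives $\|b\|\le K\theta^2\tau^2/2$.

We now add up the steps. The weights $w_k=g^{n-k}e^{\ii\theta M_{k-1}}$,
$1\le k\le n$, are $\F_{k-1}$-measurable and satisfy $|w_k|\le1$. The sum
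$\sum_{k=1}^nw_k(e^{\ii\theta\xi_k}-g)$ telescopes to $e^{\ii\theta M_n}-g^n$.
Taking expectations, applying \eqref{onestep} and summing by parts, we obtain
\begin{equation}\label{abel}
\begin{split}
\E\big[e^{\ii\theta M_n}\big]-g^n
&=b^\top\E\left[\sum_{k=1}^nw_k(Y_k-Y_{k-1})\right]\\
&=b^\top\E\left[w_nY_n-\sum_{k=1}^{n-1}(w_{k+1}-w_k)Y_k\right].
\end{split}
\end{equation}
The weights vary slowly: by $|e^{\ii x}-1|\le|x|$,
\[
|w_{k+1}-w_k|=|g|^{n-k-1}\big|e^{\ii\theta\xi_k}-g\big|
\le\big|e^{\ii\theta\xi_k}-1\big|+|1-g|\le|\theta|(|R_k|+\tau).
\]
The Cauchy--Schwarz inequality thus gives
$\E[|w_{k+1}-w_k|\,\|Y_k\|]\le2|\theta|\tau B$, so \eqref{abel} has modulus at
most $\|b\|B(1+2n|\theta|\tau)$. Replacing $M_n$ by $S_n$ changes
$\E[e^{\ii\theta M_n}]$ by at most
$|\theta|\,\E|\beta^\top Y_n|\le|\theta|\,\|\beta\|B$. Altogether,
\[
\left|\E\big[e^{\ii tS_n/\sqrt n}\big]-g(t/\sqrt n)^n\right|
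\le B\left\{\frac{\|\beta\|\,|t|}{\sqrt n}+\frac{K\tau^2t^2}{2n}
+\frac{K\tau^3|t|^3}{\sqrt n}\right\},
\]
which proves \eqref{compare} because $2t^2\le|t|+|t|^3$.

Finally, $g(\cdot)$ is the characteristic function of a variable with mean zero
and variance $\pi(1-\pi)\tau^2$, and
$\tau^2=\E[Z^2]-\E[(\Pi_{\mathcal X}Z)^2]$ by orthogonality. By the i.i.d.\
central limit theorem, $g(t/\sqrt n)^n\to\exp\{-\pi(1-\pi)\tau^2t^2/2\}$ for
every $t$; this is trivial if $\tau=0$. Inequality \eqref{compare} and L\'evy's
continuity theorem give the stated limit.
\end{proof}

\end{document}
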